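# Probit-transformation copula density estimation with nearest-neighbour bandwidths: a cube-root barrier and exact rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leading estimator of the copula density fits a local log-quadratic model to the normal scores, using a Gaussian kernel whose bandwidth is the distance to the $k$th nearest neighbour. Pointwise theory suggests the rate $n^{-2/5}$. Here the error over the whole unit square is studied, for the Euclidean distance and for the best $k=o(n)$ growing faster than every power of $\log n$. A dichotomy is found among copula densities that are positive and twice continuously differentiable on the open square. For Gaussian copulas the $L_1$ error is at most $n^{-1/2}$, up to logarithms. For any other, it is not $O_P(n^{-1/3-\delta})$ for any $\delta>0$, and the constant $1/3$ is sharp. For non-constant densities that are positive and smooth on the closed square, the exact exponent is obtained from the cumulant generating function of the normal scores. The estimator is then always polynomially slower in $L_1$ than the naive probit estimator, and its integrated squared error can diverge. A trimmed fixed-bandwidth version recovers the exponent $2/5$ for such densities.

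**Keywords:** copula density; probit transformation; local likelihood; nearest-neighbour bandwidth; lower bound; exponential tilting.

## 1 Introduction

If $(X,Y)$ has continuous margins $F_X$ and $F_Y$, its dependence structure is described by its copula, the distribution of $(U,V)=(F_X(X),F_Y(Y))$. The copula density $c$ is a difficult target for kernel methods. It lives on the unit square, it is often unbounded, and only the ranks of the observations are available for estimating it.

Charpentier et al. (2007) proposed to smooth the normal scores instead and to transform back. Geenens, Charpentier and Paindaveine (2017), hereafter GCP, called this estimator 'naive'. They improved it by the local likelihood method of Loader (1996) and Hjort and Jones (1996). For a local log-quadratic fit with a fixed bandwidth $h$, they obtained at each interior point a bias of order $h^4$ and a variance of order $(nh^2)^{-1}$. This gives the rate $n^{-2/5}$, against $n^{-1/3}$ for the naive estimator.

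The version that GCP recommend, however, uses a $k$-nearest-neighbour ($k$-NN) bandwidth, meant to stabilise the variance near the boundary. It is supported by a heuristic calculation and by simulations. It has since become the default method of the package `kdecopula`, and was the most accurate in most scenarios of Nagler (2018). Its global rate of convergence does not seem to be known.

Nearest-neighbour bandwidths have long been known to inflate the bias where the density is small (Mack and Rosenblatt, 1979). The classical $k$-NN density estimator is not even integrable, and Zhao and Lai (2022) obtained $L_1$ rates for modified versions. Cannings et al. (2020) studied a related tail effect in classification. These results concern locally constant fits. The log-quadratic fit has Gaussian tails and reproduces normal densities at every bandwidth, so one might expect it to escape the problem after a probit transformation. Gao et al. (2016) analysed this fit with a $k$-NN bandwidth, but for entropy estimation with fixed $k$.

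This paper shows that the problem remains, and measures it. Let $k$ be $o(n)$ and grow faster than every power of $\log n$, and let $c$ be positive and $C^2$ on the open square.

* Only Gaussian copulas admit an $L_1$ rate polynomially faster than $n^{-1/3}$, even if $k$ is chosen with knowledge of $c$ (Theorem 3.1). No tail condition is needed.
* If $c\not\equiv1$ is positive and $C^2$ on the closed square, the best $L_1$ error is $n^{-\theta/(1+2\theta)+o(1)}$ for an explicit $\theta=\theta(c)$, which is always smaller than 1 (Theorem 3.3). The best integrated squared error is $n^{-1+1/(2\theta)+o(1)}$ if $\theta>1/2$, and diverges if $\theta<1/2$.
* Every $\theta\in(0,1)$ occurs for some polynomial density (Proposition 5.1).

Section 2 defines the estimator and describes the mechanism. Section 3 states the main results. Other bandwidths are considered in Section 4, examples are given in Section 5, and Section 6 concludes. The main proofs are in the Appendix.

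## 2 The nearest-neighbour probit-transformation estimator

### 2.1 Definition

Let $\Phi$ be the standard normal cdf and $\varphi$ the standard normal density on $\mathbb R^2$. The vector $Z=(\Phi^{-1}(U),\Phi^{-1}(V))$ has law $P$ and density
$$f=\gamma\varphi,\qquad \gamma(s,t)=c(\Phi(s),\Phi(t)).$$
Let $(\hat U_i,\hat V_i)$ be the ranks divided by $n+1$, and $\hat Z_i=(\Phi^{-1}(\hat U_i),\Phi^{-1}(\hat V_i))$. Write $\hat P_n$ for the empirical law of the $\hat Z_i$, and $P_n$ for that of the unobserved $Z_i$.

Given $x\in\mathbb R^2$ and $h>0$, put $w(y)=\exp\{-|y-x|^2/(2h^2)\}$. For a measure $Q$, let $W=\int w\,dQ$, and let $m$ and $\mathbf S$ be the mean and covariance matrix of $w\,dQ/W$. The local likelihood equations match these moments, so the local log-quadratic fit is
$$\mathcal T_hQ(x)=\frac{W}{2\pi|\mathbf S|^{1/2}}\exp\left\{-\tfrac12(x-m)^T\mathbf S^{-1}(x-m)\right\};\tag{2.1}$$
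see Gao et al. (2016, Proposition 2.1). If $Q$ has a log-quadratic density and $W<\infty$, then (2.1) returns that density.

Let $D_k(x)$ be the Euclidean distance from $x$ to the $k$th nearest $\hat Z_i$, and let $\alpha=k/n$. The estimator of GCP (Section 3.3) is
$$\tilde f_k(x)=\mathcal T_{D_k(x)}\hat P_n(x),\qquad \tilde c_k(u,v)=\frac{\tilde f_k}{\varphi}\big(\Phi^{-1}(u),\Phi^{-1}(v)\big).$$
For $1\le p<\infty$, its $L_p$ error on the unit square satisfies
$$\|\tilde c_k-c\|_p^p=\int_{\mathbb R^2}|\tilde f_k-f|^p\varphi^{1-p}.\tag{2.2}$$

### 2.2 The estimator at the edge of the data

Since $Z$ has normal margins, $\Lambda(\lambda)=\log\mathbb E\,e^{\lambda^TZ}$ is finite and analytic on $\mathbb R^2$. Its Hessian at the origin is the correlation matrix $\Sigma$ of $Z$, with off-diagonal entry $\rho$. For a unit vector $\omega$ and $\tau\ge0$, define
$$q(\omega,\tau)=\omega^T\Lambda''(\tau\omega)^{-1}\omega,\qquad \theta=\inf_{\omega,\tau}q(\omega,\tau).\tag{2.3}$$

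These quantities arise as follows. As $x=R\omega$ leaves the cloud of scores, $D_k(x)$ grows continuously from nearly 0 to nearly $R$. For each $\tau>0$ there is therefore a point at which $D_k(x)^2=R/\tau$. At that point $w(y)$ is nearly proportional to $e^{\tau\omega^Ty}$. The estimator thus fits a normal law to an exponential tilt of the *whole* sample, and evaluates it far in its tail:
$$\tilde f_k(R\omega)=\exp\{-\tfrac12(q(\omega,\tau)+o(1))R^2\}.$$
Lemma A.2 makes this precise. In this way, non-normality in the centre of the distribution causes errors at the boundary.

## 3 Asymptotic properties

**Assumption 3.1.** The observations are i.i.d. with continuous margins. The density $c$ is positive and twice continuously differentiable on $(0,1)^2$.

**Assumption 3.2.** The integer $k$ ranges over $\mathcal K_n=[k_n^-,k_n^+]$, where the integers $k_n^\pm$ satisfy
$$\log k_n^-/\log\log n\to\infty,\qquad k_n^-=n^{o(1)},\qquad n/\log n\le k_n^+=o(n).$$

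Both assumptions are in force throughout. All $o(1)$ terms are uniform in $k\in\mathcal K_n$, so the results apply to any data-driven choice in that range.

### 3.1 Lower bounds

The first result describes the stochastic error in the interior.

**Proposition 3.1.** *Let $h_0(x)=\{\alpha/(\pi f(x))\}^{1/2}$, $\mathbf K(z)=(2-|z|^2/2)\varphi(z)$ and*
$$\zeta_k(x)=\int\frac1{h_0(x)^2}\mathbf K\Big(\frac{y-x}{h_0(x)}\Big)(P_n-P)(dy).$$
*Uniformly over $|x|\le1$ and $k_n^-\le k\le n^{2/3}/\log n$, one has $\operatorname{Var}\zeta_k(x)\sim 5f(x)^2/(8k)$ and, almost surely,*
$$\tilde f_k(x)-f(x)=\zeta_k(x)+o(k^{-1/2}).$$
*There is $a_0>0$ such that, almost surely for large $n$, $\|\tilde c_k-c\|_1\ge a_0k^{-1/2}$ for all these $k$.*

*Proof.* See Appendix. □

This variance is the one predicted by GCP. Reaching $n^{-2/5}$ would then call for $k$ of order $n^{4/5}$. The next theorem shows that the tails do not allow it.

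**Theorem 3.1.**

*(i) If the copula is Gaussian and $k=\lfloor n/\log n\rfloor$, there is a constant $K$ such that $\|\tilde c_k-c\|_1=O(n^{-1/2}\log^Kn)$ almost surely.*

*(ii) If the copula is not Gaussian, then for every $\delta>0$ there are infinitely many $n$ for which*
$$\mathbb P\Big(\min_{k\in\mathcal K_n}\|\tilde c_k-c\|_1>n^{-1/3-\delta}\Big)\ge1-n^{-2}.$$

*Proof.* See Appendix. □

Part (ii) applies even to an infinitely differentiable $c\not\equiv1$ that equals 1 near the boundary of the square. Given information on the tail of $f$ in a single direction, a stronger bound holds for all large $n$.

**Theorem 3.2.** *Suppose that, for some unit vector $\omega$, some $\tau\ge0$ and some $I>q(\omega,\tau)$,*
$$f(x)\le\exp\{-\tfrac12(I-o(1))|x|^2\}\quad\text{as }|x|\to\infty,\ x/|x|\to\omega.\tag{3.1}$$
*Let $\vartheta=q(\omega,\tau)/I$. Then, almost surely,*
$$\|\tilde c_k-c\|_1\ge n^{-o(1)}\big(k^{-1/2}+\alpha^\vartheta\big)\ge n^{-\vartheta/(1+2\vartheta)-o(1)}.$$

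*Proof.* See Appendix. □

### 3.2 Exact rates

Matching upper bounds hold under the following condition. It is met by the Frank and Plackett copulas, and by Farlie–Gumbel–Morgenstern copulas with parameter in $(-1,1)$.

**Assumption 3.3.** The density $c$ is positive and twice continuously differentiable on $[0,1]^2$.

**Theorem 3.3.** *Let Assumption 3.3 hold and $c\not\equiv1$. Then*
$$0<\theta<1\qquad\text{and}\qquad\theta\le1/(1+|\rho|).$$
*For $1\le p<\infty$, put $\theta_p=\theta-1+1/p$. The following hold almost surely.*

*(i) If $\theta_p>0$, then $\|\tilde c_k-c\|_p=n^{o(1)}(k^{-1/2}+\alpha^{\theta_p})$. Consequently,*
$$\min_{k\in\mathcal K_n}\|\tilde c_k-c\|_p=n^{-\theta_p/(1+2\theta_p)+o(1)}.$$

*(ii) If $\theta_p=0$, this minimum is at least $n^{-o(1)}$. If $\theta_p<0$, it tends to infinity.*

*Proof.* See Appendix. □

The inequality $\theta<1$ holds even when $\rho=0$. Within this class, the equality $\theta=1$ therefore characterises independence.

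For the integrated squared error, the criterion used by GCP, the theorem gives in all cases
$$\min_{k\in\mathcal K_n}\|\tilde c_k-c\|_2^2\ge n^{-(1-|\rho|)/2-o(1)},$$
whereas pointwise theory suggests $n^{-4/5}$. For comparison, with known margins, a kernel estimator with no boundary correction at all has mean integrated squared error $O(h+(nh^2)^{-1})$. This is $O(n^{-1/3})$ for the best $h$, which is smaller than the above bound as soon as $|\rho|>1/3$.

## 4 Bandwidth choice

In practice GCP (Section 4) use an anisotropic, data-driven distance. Formula (2.1) remains valid with $w(y)=\exp\{-\frac12(y-x)^T\mathbf H^{-1}(y-x)\}$, and the bound coming from $\tau=0$ survives.

**Proposition 4.1.** *Let $\tilde c$ use any data-dependent bandwidth matrices such that $\mathbf H(x)\succeq aD_k(x)^2\mathbf I$, for a constant $a>0$. If (3.1) holds with $I>q(\omega,0)$, then $\|\tilde c-c\|_1\ge\alpha^{q(\omega,0)/I+o(1)}$ almost surely.*

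*Proof.* See Appendix. □

This covers rescaled kernels and distances of bounded anisotropy. With $k$ of order $n^{4/5}$, the error is then polynomially larger than $n^{-1/5}$.

A remedy is to use the nearest-neighbour distance only for deciding where to estimate. Let $\tilde c^{(\mathrm{am})}$ be the back-transform of
$$\tilde f^{(\mathrm{am})}(x)=\mathcal T_h\hat P_n(x)\,\mathbf 1\{D_{k_n^-}(x)\le h\},\qquad h=n^{-1/10}.$$
A related truncation of the classical estimator appears in the arXiv version of Zhao and Lai (2022).

**Proposition 4.2.** *Under Assumption 3.3, the following hold almost surely.*

*(i) The naive probit estimator, with Gaussian kernel and $h=n^{-1/6}$, has $L_1$ error at most $n^{-1/3+o(1)}$.*

*(ii) If $c$ is four times continuously differentiable on $[0,1]^2$, then $\|\tilde c^{(\mathrm{am})}-c\|_2\le n^{-2/5+o(1)}$.*

*Proof.* See Appendix. □

The loss found in Theorem 3.3 is thus due to the bandwidth rule.

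## 5 Examples

**Tail-dependent families.** Suppose that $\rho>0$ and that, for some $\kappa>0$ and all small $u\le v$,
$$c(u,v)\le Ku^\kappa v^{-\kappa-1}.\tag{5.1}$$
Take $x=-(s,t)$ with $s\to\infty$ and $t/s\to\rho$. Since $\log\Phi(-s)\sim-s^2/2$,
$$\log f(x)\le-\tfrac12s^2\{1+\kappa(1-\rho^2)+o(1)\},\qquad x^T\Sigma^{-1}x\sim s^2.$$
Theorem 3.2 with $\tau=0$ then bounds the $L_1$ error from below by $n^{-1/\{3+\kappa(1-\rho^2)\}-o(1)}$. The explicit densities show that (5.1) holds for:

* the Clayton copula with parameter $a>0$, with $\kappa=a$;
* the Student copula with $\nu$ degrees of freedom, with $\kappa=1/\nu$;
* the Gumbel copula with parameter $a>1$, at the opposite corner, with $\kappa=a-1$.

The Frank copula is covered by Theorem 3.3. Hence the $L_1$ rate of $\tilde c_k$ is polynomially slower than $n^{-1/3}$ for every non-Gaussian copula in the simulation study of GCP.

**Polynomial densities.** All the exponents allowed by Theorem 3.3 occur.

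**Proposition 5.1.** *Every number in $(0,1)$ equals $\theta(c)$ for some polynomial copula density $c$ that is positive on $[0,1]^2$.*

*Proof.* Let $\omega=(1,1)/\sqrt2$. Mix the independence and comonotone copulas with weights $1-\epsilon$ and $\epsilon<1/2$, and take $\tau^2=2\log\{(1-\epsilon)/\epsilon\}$. Under the tilt $e^{\tau\omega^Ty}$, the variable $\omega^TZ$ is an equal mixture of $\mathcal N(\tau,1)$ and $\mathcal N(2\tau,2)$. Its variance is $3/2+\tau^2/4$.

As $N\to\infty$, this copula is the weak limit of the Bernstein copulas with densities
$$c_{\epsilon,N}(u,v)=1-\epsilon+\epsilon(N+1)\sum_{j=0}^N\binom Nj^2(uv)^j\{(1-u)(1-v)\}^{N-j}.$$
Tilted moments converge, because the margins of $Z$ are fixed. By exchangeability, $\omega$ is an eigenvector of $\Lambda''(\tau\omega)$. Hence $q(\omega,\tau)\to(3/2+\tau^2/4)^{-1}$, and $\theta$ can be made arbitrarily small.

Finally, $\Lambda''(\lambda)$ is the covariance matrix of the density proportional to $\gamma(\lambda+\cdot)\varphi$. Along the segment from $c_{\epsilon,N}$ to the constant 1, this matrix and its inverse vary continuously, uniformly in $\lambda$. So $\theta$ varies continuously along the segment, and ends at 1. □

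Letting $\theta\uparrow1$ shows that $1/3$ cannot be replaced by a smaller number in Theorem 3.1. Letting $\theta\downarrow0$ gives arbitrarily slow polynomial rates. Since $3/2+\frac12\log3>2$, the integrated squared error diverges for $c_{1/4,N}$ with $N$ large, whatever $k\in\mathcal K_n$ is used.

## 6 Concluding remarks

The theorems of GCP are pointwise and concern fixed bandwidths, and they are not contradicted here. What has been shown is that their rate does not extend to the integrated error of the $k$-NN version, except at Gaussian copulas.

The effect is asymptotic. It occurs where $|x|$ is of order $\{\log(n/k)\}^{1/2}$, and no claim is made about moderate samples. An error computed on a fixed interior grid eventually misses this region. Implementations that interpolate on such a grid and renormalise, as `kdecopula` does, define a different estimator. Compactly supported kernels and $k$ proportional to $n$ have not been treated. For the tail-dependent families only lower bounds have been proved, and the exact exponents remain open.

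## A Appendix

Write $\ell=\log n$, $\bar u=\min(u,1-u)$, and $B(x,d)$ for a closed disc. A rectangle is a product of two intervals. Constants $K$ may change from line to line, and $n$ is always large. By Assumption 3.2, $\ell^Kk^{-a}\to0$ for all $K$ and all $a>0$.

Discs and rectangles form a Vapnik–Chervonenkis class. The relative deviation inequalities for such classes (Boucheron et al., 2005, Theorem 5.1) give an event of probability at least $1-n^{-2}/2$ on which
$$|P_n(A)-P(A)|\le K\big(\sqrt{P(A)\ell/n}+\ell/n\big)\tag{A.1}$$
for every disc or rectangle $A$. Let $E_n$ be its intersection with the event (A.10) below, so that $\mathbb P(E_n)\ge1-n^{-2}$.

All estimates are made on $E_n$. Limits are taken along arbitrary sequences of samples in $E_n$ and of $k\in\mathcal K_n$, and are therefore uniform. The almost sure statements follow from the Borel–Cantelli lemma.

It is convenient to use the local moments
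$$\mu_j(Q;x,h)=h^{-2}\int z^{\otimes j}\varphi(z)\,Q(dy),\qquad z=(y-x)/h,\quad j=0,1,2.$$
Put $\beta=\mu_1/\mu_0=(m-x)/h$ and $\mathbf B=\mu_2/\mu_0-\beta\beta^T=\mathbf S/h^2$. Then $W=2\pi h^2\mu_0$ and
$$\mathcal T_hQ(x)=\mathcal F(\mu):=\mu_0|\mathbf B|^{-1/2}\exp(-\tfrac12\beta^T\mathbf B^{-1}\beta).\tag{A.2}$$
The function $\mathcal F$ is homogeneous of degree one and smooth near $(1,0,\mathbf I)$. Its differential at that point is $2\,d\mu_0-\frac12\operatorname{tr}d\mu_2$.

Let $J(t)=[0,t]$ for $t\ge0$ and $J(t)=[t,0)$ for $t<0$, and put $J_a=J(a_1)\times J(a_2)$. Writing $z^{\otimes j}\varphi(z)$ as the integral of its mixed derivative gives, for any finite signed measure $Q$,
$$\mu_j(Q;x,h)=h^{-2}\int_{\mathbb R^2}g_j(a)\,Q(x+hJ_a)\,da,\qquad|g_j(a)|\le K(1+|a|)^4e^{-|a|^2/2},\tag{A.3}$$
with fixed functions $g_j$. For a difference of probability measures, the region $|a|>\ell$ contributes $O(h^{-2}n^{-2})$.

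Four technical lemmas are stated first.

**Lemma A.1.**

*(a) For every rectangle $A$, $|\hat P_n(A)-P(A)|\le K\sqrt{\ell/n}$. Under Assumption 3.3, if $A$ lies in a square $A_0$, then also*
$$|\hat P_n(A)-P(A)|\le K\big(\sqrt{P(A_0)\ell/n}+\ell/n\big).$$

*(b) For every $x$, $P(B(x,D_k(x)+1))\ge\alpha/2$. If $P(B(x,1))\ge2\alpha$, then $D_k(x)\le2$.*

*(c) For $t\ge0$ and $j=1,2$, $\hat P_n(\pm y_j\ge t)\le e^{-t^2/2}$. Hence $|\hat Z_i|\le2\sqrt\ell$ and $D_k(x)\ge\|x\|_\infty-\{2\log(1/\alpha)\}^{1/2}$.*

*Proof.* One has $\hat U_i=G(U_i)$, where $G$ is $n/(n+1)$ times the empirical cdf of the $U_i$. By (A.1),
$$|G(u)-u|\le K\big(\sqrt{\bar u\ell/n}+\ell/n\big).\tag{A.4}$$
The same holds in the second coordinate.

(a) Let $A$ correspond to $J_1\times J_2$ in the unit square. Then $\hat P_n(A)=P_n(A')$, where $A'$ corresponds to the product $J_1'\times J_2'$ of the preimages under the two monotone maps. By (A.4), each point of $J_1\triangle J_1'$ is within $K(\sqrt{\bar u\ell/n}+\ell/n)$ of an endpoint $u$ of $J_1$, and likewise for $J_2$. So $\delta_j=|J_j\triangle J_j'|\le K\sqrt{\ell/n}$. The first claim follows from (A.1) and the uniform margins.

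For the second, let $A_0$ have side $d$ and correspond to $J_1^0\times J_2^0$. The normal hazard rate is bounded below on $[0,\infty)$, so $|J_1^0|\ge\bar u\min(d,1)/K$ for every $u$ in the closure of $J_1^0$. Also $|J_2^0|\le\min(d,1)$. Thus $\bar u|J_2^0|\le K|J_1^0|$, and symmetrically. As $c$ is bounded above and below,
$$|P(A')-P(A)|\le K(\delta_1|J_2^0|+\delta_2|J_1^0|+\delta_1\delta_2)\le K\big(\sqrt{P(A_0)\ell/n}+\ell/n\big).$$
In particular $P(A')\le K(P(A_0)+\ell/n)$, and (A.1) applied to $A'$ concludes.

(b) Since $(\Phi^{-1})'(u)\le K/\bar u$, (A.4) gives $|\hat Z_i-Z_i|\le1$ whenever $\bar U_i,\bar V_i\ge\ell^2/n$. By (A.1), this leaves out at most $K\ell^2=o(k)$ indices. Both claims now follow from (A.1) for discs.

(c) At most $(n+1)\Phi(-t)\le ne^{-t^2/2}$ of the scores $\Phi^{-1}(i/(n+1))$ are at least $t$, and the scores are symmetric. For the last two claims, note that each point has mass $1/n$ and that $B(x,D_k(x))$ has mass at least $\alpha$. □

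**Lemma A.2.**

*(a) If $n\to\infty$, $|x|\to\infty$, $x/|x|\to\omega$ and $|x|/h^2\to\tau\in[0,\infty)$, then*
$$\log\mathcal T_h\hat P_n(x)=-\tfrac12\{q(\omega,\tau)+o(1)\}|x|^2.$$
*In particular, $\log\tilde f_k(x)=-\frac12(1+o(1))x^T\Sigma^{-1}x$ uniformly over $|x|>\ell$.*

*(b) Fix $\omega$ and $\tau>0$. There is $R\to\infty$, depending on the sample and on $k$, such that $D_k(R\omega)^2=R/\tau$. Uniformly on $B(R\omega,1)$,*
$$\log\tilde f_k=-\tfrac12\{q(\omega,\tau)+o(1)\}R^2.$$

*Proof.* (a) Factorise
$$w(y)=\exp\{-|x|^2/(2h^2)\}\,\exp\{x^Ty/h^2-|y|^2/(2h^2)\}.$$
The first factor is $e^{-O(|x|)}$. The second is at most $e^{K|y|}$ and tends to $e^{\tau\omega^Ty}$ locally uniformly. By Lemma A.1(a,c), $\hat P_n$ converges weakly to $P$ and has uniformly sub-Gaussian tails. Therefore $\log W=O(|x|)$, $m\to\nabla\Lambda(\tau\omega)$ and $\mathbf S\to\Lambda''(\tau\omega)$. Substitution in (2.1) gives the first claim. If $|x|>\ell$, then $D_k(x)\ge|x|-2\sqrt\ell\ge|x|/2$, so the case $\tau=0$ applies.

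(b) The function $D_k$ is 1-Lipschitz, and $D_k(R\omega)\sim R$ as $R\to\infty$ for a fixed sample. For any fixed $R_0>4\tau$, Lemma A.1(b) eventually gives $D_k(R_0\omega)^2\le4<R_0/\tau$, because $f>0$ and $\alpha\to0$. So the equation has a largest root, and this root exceeds $R_0$. On $B(R\omega,1)$ one has $|x|/D_k(x)^2\to\tau$, and (a) applies. □

**Lemma A.3.** *Under Assumption 3.3, for every $\epsilon>0$ there is $K_\epsilon$ such that, for all $x$ and $h$,*
$$|\log(\mathcal T_hP(x)/f(x))|\le Kh^2(1+|x|^2),\qquad\mathcal T_hP(x)\le K_\epsilon\varphi(x)^{\theta-\epsilon}.$$

*Proof.* Put $\sigma^2=h^2/(1+h^2)$ and $m_0=(1-\sigma^2)x$. Then $w\varphi$ is proportional to the $\mathcal N(m_0,\sigma^2\mathbf I)$ density. Let $\bar\gamma=\int\gamma(m_0+\sigma\xi)\varphi(\xi)\,d\xi$. Let $b$ and $\mathbf M$ be the mean and covariance matrix of the density $\gamma(m_0+\sigma\xi)\varphi(\xi)/\bar\gamma$. This density lies between two constant multiples of $\varphi$, so $b$, $\mathbf M$ and $\mathbf M^{-1}$ are uniformly bounded. Direct computation gives
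$$W=2\pi\sigma^2\bar\gamma\varphi(x)e^{\sigma^2|x|^2/2},\qquad m=m_0+\sigma b,\qquad\mathbf S=\sigma^2\mathbf M,\tag{A.5}$$
and hence
$$\mathcal T_hP(x)=\varphi(x)\bar\gamma|\mathbf M|^{-1/2}\exp\left\{\tfrac12\sigma^2|x|^2-\tfrac12(\sigma x-b)^T\mathbf M^{-1}(\sigma x-b)\right\}.\tag{A.6}$$
The first two derivatives of $\gamma$ are bounded. Expanding at $m_0$ gives $b=O(\sigma)$, $\mathbf M=\mathbf I+O(\sigma^2)$ and $\bar\gamma=\gamma(x)+O(\sigma^2(1+|x|))$. This proves the first inequality.

By (A.6), $\mathcal T_hP$ is bounded on bounded sets, uniformly in $h$. As $|x|\to\infty$ with $x/|x|\to\omega$,
$$-2|x|^{-2}\log\mathcal T_hP(x)=1-\sigma^2+\sigma^2\omega^T\mathbf M^{-1}\omega+o(1).$$
It suffices to show that every limit point of the right-hand side is at least $\theta$. Pass to a subsequence along which $\sigma$ converges and $m_0$ converges in $[-\infty,\infty]^2$.

If the limit of $m_0$ is finite, it equals $\tau\omega$ for some $\tau\ge0$. Then $\sigma\to1$ and $\mathbf M\to\Lambda''(\tau\omega)$, so the limit is $q(\omega,\tau)\ge\theta$.

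Otherwise $|m_{0j}|\to\infty$ for every $j$ with $\omega_j\ne0$. By continuity of $c$ on the closed square, $\gamma(m_0+\sigma\xi)$ tends to a function that does not depend on these $\xi_j$. Hence $\mathbf M\omega\to\omega$, and the limit is 1. Finally, $\theta\le\min_\omega q(\omega,0)=1/(1+|\rho|)\le1$. □

**Lemma A.4.** *Let Assumption 3.3 hold, and let $W$ be computed under $P$. For all $x$ and $h$,*
$$|\mu_j(\hat P_n-P;x,h)|\le\ell^Kh^{-2}\big(\sqrt{W/n}+1/n\big).\tag{A.7}$$
*If $|x|\le\ell$ and $D_k(x)\le h\le2\ell$, then $nW\ge k/2$ and*
$$|\log\mathcal T_h\hat P_n(x)-\log\mathcal T_hP(x)|\le\ell^K(nW)^{-1/2}.\tag{A.8}$$

*Proof.* The rectangle $x+hJ_a$ lies in the square $A_0=x+h[-|a|,|a|]^2$. On this square $w\ge e^{-|a|^2}$, so $P(A_0)\le e^{|a|^2}W$. Inserting Lemma A.1(a) in (A.3), for $|a|\le\ell$, gives (A.7).

If $h\ge D_k(x)$, then $\int w\,d\hat P_n\ge\alpha e^{-1/2}$, and (A.7) forces $W\ge\alpha/2$. The empirical moments thus differ from those of $P$ by at most $\eta\mu_0(P)$, where $\eta=\ell^K(nW)^{-1/2}$ is smaller than every negative power of $\ell$. By (A.5), under $P$,
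$$|\beta|+\|\mathbf B\|+\|\mathbf B^{-1}\|\le K\ell^2.\tag{A.9}$$
So $\log\mu_0$, $\beta$, $\mathbf B^{-1}$ and $\log|\mathbf B|$ each change by at most $\ell^K\eta$. Now (A.2) gives (A.8). □

### Proof of Proposition 3.1

Put $\eta=k^{-1/2}+\alpha^{1/2}$. In the stated range of $k$, $\ell^K\eta^{1/2}\to0$ for every $K$, and $\alpha+\sqrt{\ell/n}=o(k^{-1/2})$.

*Step 1: the bandwidth.* Write $\hat Z_i=Z_i+\Delta(Z_i)$. For $y\in[-3,3]^2$, the first coordinate of $\Delta(y)$ is
$$\{G(\Phi(y_1))-\Phi(y_1)\}/\Phi'(y_1)+O(\ell/n),$$
and the second is similar. By (A.1), on that square,
$$|\Delta(y)|\le K\sqrt{\ell/n},\qquad|\Delta(y)-\Delta(x)|\le K\big(\sqrt{|y-x|\ell/n}+\ell/n\big).$$
By monotonicity, $Z_i\notin[-3,3]^2$ implies $\hat Z_i\notin[-2,2]^2$. For $d\asymp\alpha^{1/2}$, the mass $\hat P_n(B(x,d))$ therefore lies between the two values $P_n(B(x,d\pm K\sqrt{\ell/n}))$. By (A.1), it equals $\pi d^2f(x)\{1+O(\ell\eta)\}$. Hence $h:=D_k(x)=h_0\{1+O(\ell\eta)\}$.

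*Step 2: the ranks.* Let $x'=x-\Delta(x)$. There are $O(\ell^2k)$ indices with $|Z_i-x|\le\ell h_0$. For these,
$$\frac{\hat Z_i-x}h-\frac{Z_i-x'}h=\frac{\Delta(Z_i)-\Delta(x)}h=O(\ell k^{-1/2}\alpha^{1/4}).$$
For the other indices, both terms on the left have norm at least $\ell/2$, and their contributions to the moments are negligible. Since $z^{\otimes j}\varphi(z)$ is Lipschitz and $nh^2\asymp k$,
$$\mu(\hat P_n;x,h)=\mu(P_n;x',h)+o(k^{-1/2}).$$

*Step 3: the random centre and bandwidth.* For $|a|\le\ell$, the symmetric difference of $x'+hJ_a$ and $x+h_0J_a$ is a disjoint union of at most eight rectangles, each of probability $O(\ell^3\alpha\eta)$. By (A.1) and (A.3),
$$\mu(P_n-P;x',h)=\mu(P_n-P;x,h_0)+o(k^{-1/2}),\qquad\mu(P_n-P;x,h_0)=O(\ell^Kk^{-1/2}).$$

*Step 4: linearisation.* As $f$ is $C^2$, the components of $\mu(P;x',h)$ are $f(x)+o(k^{-1/2})$, $O(\alpha^{1/2})$ and $f(x)\mathbf I+o(k^{-1/2})$. Expand $\mathcal F$ at $f(x)(1,0,\mathbf I)$. The linear term does not involve $\mu_1$, and equals $\zeta_k(x)+o(k^{-1/2})$. The remainder is $O(\alpha+\ell^K/k)=o(k^{-1/2})$.

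*Step 5: the $L_1$ norm.* Since $\int\mathbf K^2=5/(8\pi)$, one has $\mathbb E\zeta_k^2\sim5f^2/(8k)$. Also $\mathbb E\zeta_k^4=O(k^{-2})$. By Hölder's inequality,
$$\mathbb E|\zeta_k|\ge(\mathbb E\zeta_k^2)^{3/2}(\mathbb E\zeta_k^4)^{-1/2}\ge k^{-1/2}/K.$$
Changing one observation changes $\int_{|x|\le1}|\zeta_k|$ by at most $K/n$. Apply the bounded differences inequality, as in Devroye (1991), and take a union bound over $k$. With probability at least $1-n^{-2}/2$, for all $k$ in the stated range,
$$\int_{|x|\le1}|\zeta_k|\ge\mathbb E\int_{|x|\le1}|\zeta_k|-K\sqrt{\ell/n}.\tag{A.10}$$
Together with Step 4, this proves the lower bound. □

### Proof of Theorem 3.1

(i) Here $\mathcal T_hP=f$ for every $h$. Let $|x|\le\ell$ and $h=D_k(x)$, so that $h\le2\ell$. Under $P$, $\mathbf B=(\mathbf I+h^2\Sigma^{-1})^{-1}$ and $\beta=-h\mathbf B\Sigma^{-1}x$, so (A.9) holds. By (A.3) and the first bound of Lemma A.1(a),
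$$|\mu_j(\hat P_n-P)|\le Kh^{-2}\sqrt{\ell/n},\qquad\text{while}\qquad\mu_0(\hat P_n)\ge h^{-2}/(K\ell).$$
As in the proof of (A.8), it follows that $|\log(\tilde f_k/f)|\le\ell^Kn^{-1/2}$. By Lemma A.2(a), both $\tilde f_k$ and $f$ have mass $o(1/n)$ on $|x|>\ell$.

(ii) Suppose that the claim fails for some $\delta$, which may be taken in $(0,1)$. Then for every large $n$ there are a sample in $E_n$ and a $k\in\mathcal K_n$ whose estimate, denoted $\tilde f^{[n]}$, satisfies
$$\int|\tilde f^{[n]}-f|\le n^{-1/3-\delta}.\tag{A.11}$$
The lower bound of Proposition 3.1, which holds on $E_n$, forces $k>n^{2/3}/\ell$. So, by Lemma A.1(c),
$$D_k(x)\ge\|x\|_\infty-\{(\tfrac23+o(1))\ell\}^{1/2}.\tag{A.12}$$

Let $\Gamma$ be the open set of unit vectors with $q(\omega,0)<(1+\delta)\|\omega\|_\infty^2$. It contains the direction of $(1,\rho)$, because $(1,\rho)\Sigma^{-1}(1,\rho)^T=1$. Fix $\omega\in\Gamma$. The tail of $P$ in this direction will be computed twice, from two different sample sizes.

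First, given a large $R$, choose $n$ so that $R^2\|\omega\|_\infty^2\sim\frac23(1+\delta)\ell$. By (A.12), $D_k\ge R/K$ on $B(R\omega,1)$. Lemma A.2(a) with $\tau=0$ gives
$$\int_{B(R\omega,1)}\tilde f^{[n]}=e^{-\{q(\omega,0)+o(1)\}R^2/2}\ge n^{-(1+\delta)^2/3-o(1)}.$$
This is of larger order than $n^{-1/3-\delta}$. So (A.11) yields
$$\log P(B(R\omega,1))=-\tfrac12\{q(\omega,0)+o(1)\}R^2\qquad\text{as }R\to\infty.\tag{A.13}$$

Second, fix $\tau>0$ and, for each $n$, take $R$ from Lemma A.2(b). By (A.12), $R^2\|\omega\|_\infty^2\le(\frac23+o(1))\ell$. Then (A.13) gives $P(B(R\omega,1))\ge n^{-(1+\delta)/3-o(1)}$. By (A.11), the masses of $\tilde f^{[n]}$ and $f$ on this disc are asymptotically equal. Comparing (A.13) with Lemma A.2(b) shows that $q(\omega,\tau)=q(\omega,0)$. Therefore
$$\lambda^T\Lambda''(\lambda)^{-1}\lambda=\lambda^T\Sigma^{-1}\lambda\tag{A.14}$$
on an open cone.

As $P$ is not normal, the analytic function $\Lambda$ is not quadratic. Let $\Pi\ne0$ be the homogeneous term of lowest degree $j\ge3$ in its Taylor series at 0. The terms of degree $j$ in (A.14) give
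$$\lambda^T\Sigma^{-1}\Pi''(\lambda)\Sigma^{-1}\lambda=0$$
on the cone, hence everywhere. Take orthonormal coordinates in which $\Sigma^{-1}=\operatorname{diag}(a_1,a_2)$. The left-hand side is obtained from $\Pi$ by multiplying each monomial $\lambda_1^i\lambda_2^l$ by
$$i(i-1)a_1^2+2il\,a_1a_2+l(l-1)a_2^2>0.$$
Thus $\Pi=0$, a contradiction. □

### Proof of Theorem 3.2

By continuity of $q$, it is enough to treat $\tau>0$. Take $R$ from Lemma A.2(b). By Lemma A.1(b) and (3.1),
$$\alpha/2\le P\big(B(R\omega,\sqrt{R/\tau}+1)\big)\le e^{-(I-o(1))R^2/2},$$
so that $e^{-R^2/2}\ge\alpha^{1/I+o(1)}$. Since $q(\omega,\tau)<I$, eventually $\tilde f_k\ge2f$ on $B(R\omega,1)$. Restricting (2.2) to this disc gives
$$\|\tilde c_k-c\|_p\ge\exp\left[-\tfrac12\{q(\omega,\tau)-1+1/p+o(1)\}R^2\right].\tag{A.15}$$
For $p=1$ this is at least $\alpha^{\vartheta+o(1)}$.

The term $k^{-1/2}$ is supplied by Proposition 3.1 when $k\le n^{2/3}/\ell$. For larger $k$, one has $\alpha^\vartheta\ge\alpha\ge\ell^{-3/2}k^{-1/2}$. Minimising over $k$ gives the last inequality. □

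### Proof of Theorem 3.3

*The range of $\theta$.* One has $\Lambda(\lambda)=|\lambda|^2/2+\log\int\gamma(\lambda+\xi)\varphi(\xi)\,d\xi$, so $\Lambda-|\lambda|^2/2$ is bounded. As for $\mathbf M$ in Lemma A.3, $\Lambda''$ and its inverse are bounded. Thus $\theta>0$. Taking $\tau=0$ gives $\theta\le1/(1+|\rho|)$.

Suppose that $\theta=1$. The Legendre transform $\Lambda^*$ is smooth and satisfies $\Lambda^*(0)=0$ and $|\Lambda^*(y)-|y|^2/2|\le K$. Its gradient $\lambda=\nabla\Lambda^*(y)$ vanishes only at 0, and its Hessian is $\Lambda''(\lambda)^{-1}$. The argument follows gradient lines, a device familiar from the infinity-Laplace equation (Aronsson, 1968).

Through any nonzero point, take the maximal solution of $y'=\lambda/|\lambda|$ in $\mathbb R^2\setminus\{0\}$, and put $\psi(t)=\Lambda^*(y(t))$. Then
$$\psi'=|\lambda|,\qquad\psi''=q(\lambda/|\lambda|,|\lambda|)\ge1.$$
The curve has unit speed and $\psi$ increases, so the solution exists for all later times. Backwards, $\psi'$ stays positive while decreasing at rate at least 1, so the curve reaches the origin in finite time. Call that time 0. Then $|y(t)|\le t$.

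The function $\psi(t)-t^2/2$ is convex, vanishes with its derivative at 0, and is bounded above by $K$. It is therefore zero. Consequently $t^2-|y(t)|^2\le2K$. So the nonnegative, nondecreasing function $t-|y(t)|$ tends to 0, and is zero as well. Hence $\Lambda^*(y)=|y|^2/2$ everywhere, which means that $c\equiv1$. This proves $\theta<1$.

*Lower bounds.* Condition (3.1) holds with $I=1$ in every direction. Apply (A.15) with $\tau>0$ and with $q(\omega,\tau)<1$ arbitrarily close to $\theta$. If $\theta_p<0$, the bound tends to infinity, since $R\to\infty$. If $\theta_p\ge0$, it gives $\alpha^{\theta_p+o(1)}$. The term $k^{-1/2}$ follows from Theorem 3.2, because $\|\cdot\|_p\ge\|\cdot\|_1$.

*Upper bound.* Let $0<\epsilon<\theta_p$. Lemmas A.3 and A.4 apply for $|x|\le\ell$, and Lemma A.2(a) applies for $|x|>\ell$. Together they give $\tilde f_k+f\le K_\epsilon\varphi^{\theta-\epsilon}$ on $\mathbb R^2$. For $a>0$,
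$$\int_{\{\varphi<t\}}\varphi^a\le2\pi t^a/a.\tag{A.16}$$
So the region $\{\varphi<\ell^3\alpha\}$ contributes at most $K_\epsilon(\ell^3\alpha)^{p(\theta_p-\epsilon)}$ to (2.2).

In the remaining region, $|x|^2\le2\ell$. Put $d^2=K_1\alpha/\varphi(x)\le K_1\ell^{-3}$. If the constant $K_1$ is large, the square of side $d$ centred at $x$ has probability at least $2\alpha$. Lemma A.1(a) then gives $D_k(x)\le d$. By Lemmas A.3 and A.4,
$$|\log(\tilde f_k/f)|\le\ell^Kk^{-1/2}+K\ell\alpha/\varphi=o(1).$$
This region has area $O(\ell)$, and $(\alpha/\varphi)^p\varphi\le\alpha$ on it. It therefore contributes at most $\ell^K(k^{-p/2}+\alpha)$ to (2.2). Since $p\theta_p\le1$ and $\epsilon$ is arbitrary, the upper bound follows. The two terms balance at $k\asymp n^{2\theta_p/(1+2\theta_p)}$, which lies in $\mathcal K_n$. □

### Proof of Proposition 4.1

Fix $\epsilon>0$ and let $R^2=2(1+\epsilon)\log(1/\alpha)/I$. By (3.1), there is $\epsilon'>0$ such that eventually $P(B(R\omega,\epsilon'R))<\alpha/2$. Lemma A.1(b) then gives $D_k\ge\epsilon'R-2$ on $B(R\omega,1)$, so $\|\mathbf H^{-1}\|=O(R^{-2})$ there. The weight $w(y)$ is thus $e^{-O(1)}$ times a function that is at most $e^{|y|}$ and tends to 1 locally uniformly.

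As in Lemma A.2(a), the estimate of $f$ on this disc is $\exp\{-\frac12(q(\omega,0)+o(1))R^2\}$, which exceeds $2f$. The $L_1$ error is therefore at least $\alpha^{(1+\epsilon)q(\omega,0)/I+o(1)}$. Let $\epsilon\downarrow0$. □

### Proof of Proposition 4.2

(i) The naive estimator of $f$ is $\mu_0(\hat P_n;x,h)$. For $|x|\le\ell$, (A.5) and the expansion of $\bar\gamma$ give $\mu_0(P)=f\{1+O(\ell^2h^2)\}$. By (A.7), the $L_1$ error on this disc is at most $\ell^K\{h^2+(nh^2)^{-1/2}\}$. Outside the disc, both densities have mass $o(1/n)$, because $|\hat Z_i|\le2\sqrt\ell$.

(ii) Let $|x|\le\ell$, and let $g$ be the quadratic Taylor polynomial of $\log f$ at $x$. The gradient of $\log f$ at $x$ is $O(\ell)$, and its derivatives of orders two to four are bounded. For $|z|\le\ell$,
$$f(x+hz)=e^{g(x+hz)}+f(x)\{h^3\Pi_3(z)+O(\ell^Kh^4)\},$$
where $\Pi_3$ is a homogeneous cubic with bounded coefficients. For $|z|>\ell$, both $f(x+hz)$ and $e^{g(x+hz)}$ are at most $Kf(x)e^{|z|^2/4}$, so this region is negligible in the moments.

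The vectors $\mu(P)/f(x)$ and $\mu(e^g)/f(x)$ are thus within $\ell^Kh$ of $(1,0,\mathbf I)$. As $\Pi_3$ is odd, they differ by $O(\ell^Kh^4)$ in $\mu_0$ and $\mu_2$, and by $O(h^3)$ in $\mu_1$. In this neighbourhood $\partial\mathcal F/\partial\mu_1=O(\ell^Kh)$. Since the fit reproduces $e^g$,
$$\mathcal T_hP(x)=f(x)\{1+O(\ell^Kh^4)\}.$$

Where $D_{k_n^-}(x)\le h$, one has $|x|\le\ell$, and $W\asymp h^2\varphi(x)$ by (A.5). By (A.8), this region contributes at most $\ell^K\{h^8+(nh^2)^{-1}\}$ to the squared $L_2$ error.

Elsewhere $\varphi(x)\le Kk_n^-/(nh^2)$. This is immediate for $|x|>\ell$. For $|x|\le\ell$, it follows from Lemma A.1(a) applied to the square of side $h$ centred at $x$. By (A.16), this region contributes at most $Kk_n^-/(nh^2)$. The total is at most $n^{-4/5+o(1)}$. □
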